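# Clustering Patterns of Unequal Weight in Spiking Neural Networks with Excitatory Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hitron, Lynch, Musco and Parter (ITCS 2020) gave a randomly wired spiking network that clusters $n$-bit patterns, with size and processing time independent of $n$. They assumed that all patterns have the same Hamming weight, and conjectured that this assumption can be dropped. We show that the conjecture is false when the input neurons are excitatory, as they are in that construction, and we determine the cost of dropping the assumption.

Let the Hamming weights vary by a factor $R$, and let each pattern be shown for $t_p\ge C\log\log R$ rounds. Fix the number of clusters, their separation, the failure probability, and a sufficiently large ratio of memory duration to $t_p$. For sufficiently tight clusters and unrestricted synaptic strengths, the optimal number of neurons is

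$$\Theta\left(\min\left\{\sqrt{\frac{\log R}{\log\log R}},\ 1+\frac{\log R}{\log\log t_p}\right\}\right).$$

Arbitrary nonzero patterns correspond to $R=n$. The lower bound allows recurrence, random wiring and stochastic spiking. The hypothesis on the inputs cannot be omitted: if each input neuron is made excitatory or inhibitory at random, constant size and time suffice.

**Keywords and phrases** spiking neural networks, clustering, gain control, Dale's law, lower bounds, subset sums

## 1 Introduction

A sensory network meets stimuli that activate a few of its inputs and stimuli that activate many. It should tell stimuli apart at each of these activity levels. In the fly's olfactory system, activity is normalized before it reaches the random projection that produces an odor's code [15, 4]. We ask how many spiking neurons it takes to cope with such variation.

We study the question for the *neural clustering problem* of Hitron, Lynch, Musco and Parter [9]. A network sees a stream of binary patterns. Within a memory window, it must give similar patterns the same output neuron and dissimilar patterns different ones. The main result of [9] is a solution whose size and speed do not depend on the input dimension. It assumes that every pattern has exactly $p$ active inputs, and its thresholds are tuned to $p$. The authors conjecture in their Section 1.1 that the assumption is easy to remove. We show that with excitatory inputs no architecture can remove it and remain independent of the dimension.

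### 1.1 Our Results

**The Problem with Unequal Weights.** We identify a pattern with its set $X\subseteq[n]$ of active inputs and call $|X|$ its weight. The relative distance is

$$\mathcal{RD}(X,Y)=\frac{|X\triangle Y|}{\max\{|X|,|Y|\}}.$$

The next definitions follow [9], with a range of weights in place of a single weight. Throughout, $p\ge1$ and $Rp\le n$. A *window* is a set of $t_m$ consecutive rounds.

▶ **Definition 1** (Admissible Inputs). *An input sequence is admissible if:*

- *every pattern has weight in $[p,Rp]$;*
- *any two changes of the input are more than $t_p$ rounds apart;*
- *each window has at most $k$ centers, at pairwise relative distance at least $\Delta$, such that every pattern in the window is within $\Delta/\alpha$ of a center.*

▶ **Definition 2** (Clustering). *Round $t$ is* settled *for a window $W$ if $t-t_p\in W$ and the input is constant in rounds $t-t_p,\dots,t$. A network with $k$ outputs solves the clustering problem if, for each admissible sequence and each window, the following hold with probability at least $1-\delta$ over the wiring and the spikes:*

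- *exactly one output fires in each settled round;*
- *two settled rounds have the same output if their inputs are within relative distance $\Delta/\alpha$, and different outputs if their inputs are at relative distance at least $\Delta$.*

The *size* of a network is its number of non-input neurons. Our main result determines the optimal size as a function of the weight range $R$ and the persistence time $t_p$.

▶ **Theorem 3.** *There is an absolute constant $\alpha_0$ with the following property. Fix $k\ge2$, $\Delta\in(0,1]$, $\delta\in(0,1/4]$, $\alpha\ge\alpha_0$ and an integer $\mu\ge200$, and let $t_m=\mu t_p$. For $R\ge C$ and $t_p\ge C\log\log R$, the least size of a clustering network with excitatory inputs is*

$$\Theta\left(\min\left\{\sqrt{\frac{\log R}{\log\log R}},\ 1+\frac{\log R}{\log\log t_p}\right\}\right).$$

*Here $C$ and the implied constants depend only on $k,\Delta,\delta,\mu$.*

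For arbitrary nonzero patterns, the optimal size is therefore $\Theta(\sqrt{\log n/\log\log n})$ for every persistence time from $C\log\log n$ to $\exp\exp\sqrt{\log n\log\log n}$. Constant size requires time $\exp(n^{\Omega(1)})$.

The lower bound holds under weaker assumptions.

▶ **Theorem 4** (Lower Bound). *Let $k\ge2$, $0<\Delta\le1$, $\delta\le1/4$, $\alpha>1$, $t_p\ge4$ and $t_m\ge200t_p$. Suppose that the sign of each input neuron is fixed, while the rest of the wiring may be random. Then the size $N$ of a clustering network satisfies*

$$N^2\log N+N\log\log t_p\ \ge\ c\log R$$

*for an absolute constant $c>0$.*

With $k,\Delta,\delta$ fixed and $t_m$ a large constant, [9, Theorem 3] gives constant size and $t_p=O(\log t_m)$. Theorem 4 rules this out for unequal weights and excitatory inputs. It does so even if the network need only recognize exact repetitions.

We also identify what can be retained from the conjecture.

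▶ **Theorem 5** (Constant Time). *Fix the parameters as in Theorem 3, and let $R$ and $t_p$ be at least a sufficiently large constant.*

1. *With excitatory inputs, size $O(\sqrt{\log R})$ suffices.*
2. *If the signs of the input neurons are drawn independently and uniformly as part of the wiring, size $O(1)$ suffices.*

Our constructions use the unrestricted real synaptic weights that the model allows. We do not optimize the dependence on $k,\Delta,\delta,\mu$. For $t_p$ below $C\log\log R$, Theorems 4 and 5(1) leave a gap of $\sqrt{\log\log R}$.

**Where the Bound Comes From.** The excitatory drive to a neuron grows with the density of the input. The neuron can distinguish two random patterns only if this drive is comparable to its threshold or lies in the noisy range of the sigmoid. Feedback can move the threshold, but only to a subset sum of the neuron's bias and recurrent weights. There are exponentially many such sums, yet they occupy only $O(N\log N)$ orders of magnitude. The whole network thus covers $O(N^2\log N)$ of the $\log R$ scales of density. Noise adds $O(N+\log\log t_p)$ scales per neuron. We give one construction for each of the two terms in Theorem 4.

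### 1.2 Comparison to Previous Work

#### 1.2.1 Spiking Networks

The closest work is [9], whose three stages of projection, competition and sequential mapping we keep. The model in [9] does not prescribe the signs of the inputs, but its construction makes them all excitatory. The earlier model of Lynch, Musco and Parter [13] requires this. We know of no earlier lower bound in terms of the weight range.

Reading a potential by successive comparisons appears in [13]. Hitron, Musco and Parter [10, Lemma 12] read an $\ell$-bit potential with $O(\ell)$ neurons. That method would use $O(\log R)$ neurons in our second layer. We need only the exponent and the leading digits of a potential, and obtain them with far fewer neurons. The lower bounds of [10] come from streaming and communication complexity, and that of [13] from VC dimension.

#### 1.2.2 Connections to Group Testing

Choosing the input density on a random logarithmic scale is a standard way to prove lower bounds for estimating the size of a hidden set. Bshouty et al. [3] use it to show that $\Omega(\log R)$ non-adaptive threshold queries are needed. With adaptivity, $O(\log\log n)$ queries suffice [5]. A recurrent network is adaptive and makes many queries, so query counts do not yield Theorem 4. We use instead the constraints that the synapses place on the queries. Lemma 8 adapts the threshold argument of Bollobás and Thomason [1].

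#### 1.2.3 Connections to Subset Sums, Finite Memory and Hashing

The bound on the scales of subset sums (Lemma 7) is due to Goemans and appears in Radzik's work on fractional optimization [16]. Its tightness is credited to Goldmann; see [6]. Lemma 15 is a version of that tightness which a small circuit can address. Its use of characters of the cube follows Håstad's construction of threshold gates with large weights [7].

Lemma 9 applies the entrywise perturbation bound for stationary distributions [14], in the spirit of Hellman and Cover [8]. Our first layer uses signs of stable projections [11, 12]. Theorem 5(2) uses min-wise hashing [2].

## 2 Computational Model and Preliminaries

**The Network.** We use the model of [9]. Input neurons have no incoming synapses. Every neuron obeys Dale's law: its outgoing weights are all nonnegative (excitatory) or all nonpositive (inhibitory). Let $u^t\in\{0,1\}$ indicate whether $u$ fires in round $t$. A non-input neuron $v$ with bias $\beta(v)\ge0$ has potential

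$$\mathrm{pot}(v,t)=\sum_u w(u,v)\,u^{t-1}-\beta(v).$$

Given the previous round, the non-input neurons fire independently, each with probability $1/(1+e^{-\mathrm{pot}(v,t)})$. We have absorbed the temperature into the weights and biases. Non-input neurons are silent in round $0$. The wiring is drawn independently of the input sequence.

Logarithms are to base 2. A *scale* is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$. In the upper bounds, a *constant* may depend on $k,\Delta,\delta,\mu$ unless it is called absolute.

**Clusters.** The Jaccard distance $\mathcal D(X,Y)=|X\triangle Y|/|X\cup Y|$ is a metric, and $\mathcal D\le\mathcal{RD}\le2\mathcal D$. Take $\alpha\ge9$ and group the patterns of a window by their centers. The triangle inequality gives

$$\mathcal D\le 2\Delta/\alpha\ \text{ within a cluster},\qquad \mathcal D\ge\Delta/4\ \text{ between clusters}.\tag{1}$$

It therefore suffices to give each cluster its own output.

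For a window $W$, let $W^+$ run from the first round of $W$ to the last round settled for $W$. When $t_m=\mu t_p$, it has at most $(\mu+1)t_p$ rounds. It contains only patterns that occur in $W$, and there are at most $\mu+1$ of these.

**Controllers.** We describe our networks as finite-state machines, called *controllers*, whose state is held in one-bit registers. In each *step*, a controller reads some designated neurons, called *sensors*, and updates its state by a threshold circuit of constant depth. Sensors may receive synapses from the inputs. They may also receive synapses from a constant-depth threshold circuit evaluated on the current state. The following routine simulation is proved in Appendix A.

▶ **Lemma 6** (Simulation). *A controller with $s$ registers, gates and sensors can be implemented with $O(s)$ neurons. A step takes a constant number $t_s$ of rounds, and all sensor values read in one step come from the same round.*

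*For any finite time horizon, the weights can be chosen so that the following holds from every initial configuration with probability at least $1-\delta/8$. After a constant number of rounds, the network executes the controller faithfully, starting from some state, until the horizon.*

## 3 The Lower Bound

We first bound the number of scales that the threshold of one neuron can occupy.

▶ **Lemma 7** (Goemans). *The absolute values of the nonzero subset sums of $M\ge2$ real numbers meet $O(M\log M)$ scales.*

**Proof.** By symmetry it suffices to count positive sums. Choose a sum from every second occupied scale. Let $z_1,\dots,z_q\in\{0,1\}^M$ be the indicator vectors of these sums, in increasing order of value. Then the system

$$z_1\cdot x\ge1,\qquad (z_{i+1}-2z_i)\cdot x\ge0\quad(1\le i<q)$$

is feasible. Its coefficients are integers of absolute value at most 2. Cramer's rule, applied to a minimal face of the feasible region, gives a solution with $\|x\|_\infty\le M!\,2^M$. Hence $2^{q-1}\le z_q\cdot x\le M\cdot M!\,2^M$. ◀

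Next, each scale of drive is relevant at only a constant number of input densities, whatever the input weights are. A random set of *density* $q$ contains each element independently with probability $q$.

▶ **Lemma 8** (Crossing a Scale). *Let $y(X)=\sum_{i\in X}w_i$ with all $w_i\ge0$, and let $a>0$. For $j\ge0$, let $X_j,Y_j$ be independent random sets of density $2^{-j}$. Let $\pi_j$ be the probability that the closed interval between $y(X_j)$ and $y(Y_j)$ meets $[a,2a)$. Then $\sum_j\pi_j\le9$.*

**Proof.** Put $f_j=\Pr[y(X_j)<a]$, so that $f_j\to1$. The union of two independent sets of density $2^{-j-1}$ has density at most $2^{-j}$. By monotonicity,

$$f_j\le f_{j+1}^2.$$

Now split $X_j$ into two parts by fair coins. Each part has density $2^{-j-1}$. If $y(X_j)<2a$, then $y<a$ on at least one part. Hence $\Pr[y(X_j)<2a]\le2f_{j+1}$.

The event defining $\pi_j$ requires the larger value to be at least $a$ and the smaller to be below $2a$. Therefore

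$$\pi_j\le\min\{2(1-f_j),\ 4f_{j+1}\}.$$

Let $j^*$ be the least index with $f_{j^*}\ge1/2$. For $i\ge0$ we have $f_{j^*+i}\ge2^{-2^{-i}}\ge1-2^{-i}$, so the terms with $j\ge j^*$ sum to at most 4. Also $f_{j^*-1-i}\le2^{-2^i}$ whenever the index is nonnegative, so the terms with $j\le j^*-2$ sum to at most 4. The remaining term is at most 1. ◀

A network could try to detect a tiny change in firing probability by observing it for a long time. The next lemma limits this in terms of the number of states alone.

▶ **Lemma 9** (Small Perturbations). *Let $P,P'$ be transition matrices on $S$ states with $e^{-\kappa}P\le P'\le e^\kappa P$ entrywise. Start both chains at a state $a$. Let $T$ be an independent time with $\Pr[T=i]=\gamma(1-\gamma)^i$ for $i\ge0$, where $0<\gamma<1$. Then the two distributions at time $T$ have total variation distance at most $2\kappa S$.*

**Proof.** The distribution at time $T$ is stationary for the chain that, in each step, returns to $a$ with probability $\gamma$ and otherwise follows $P$. This chain is irreducible on the states reachable from $a$. The same holds for $P'$, with the same reachable states.

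By the Markov chain tree theorem, the stationary probability of $b$ is proportional to the sum, over spanning trees directed towards $b$, of the product of the transition probabilities on the tree. Passing from $P$ to $P'$ changes each product by a factor within $e^{\pm\kappa S}$. After normalization, each probability changes by a factor within $e^{\pm2\kappa S}$. The distance is thus at most $1-e^{-2\kappa S}\le2\kappa S$. ◀

**Proof of Theorem 4.** Since $N\ge2$, we may assume that $R$ exceeds a large absolute constant.

*The inputs.* Choose a set $I$ of at least $n/2$ inputs of the same sign. Let

$$\mathcal J=\{j\in\mathbb Z: pR^{1/3}\le2^{-j}|I|\le pR^{2/3}\}.$$

Then $|\mathcal J|\ge\frac13\log R-1$, and $2^{-j}\le2R^{-1/3}$ for $j\in\mathcal J$. Pick $j\in\mathcal J$ uniformly, and draw independent sets $X,Y\subseteq I$ of density $2^{-j}$.

Put $\nu=2^{-j}|I|$. By the inequalities of Chebyshev and Markov, with probability $1-O(R^{-1/3})$,

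$$|X|,|Y|\in[\nu/2,2\nu]\subseteq[p,Rp]\qquad\text{and}\qquad|X\cap Y|\le\nu/4.$$

Call such a pair *valid*. A valid pair has $\mathcal{RD}(X,Y)\ge1\ge\Delta$.

Consider two runs. Both present $X$ in rounds $0,\dots,t_p$. The first then keeps $X$ forever, and the second switches to $Y$ forever. Let $T$ be as in Lemma 9, with $\gamma=1/(20t_p)$. Let $\mathcal A$ be the event that the output vectors in rounds $t_p$ and $t_p+1+T$ agree.

Except with probability $1/20+e^{-5}<0.06$, we have $t_p\le T\le100t_p$. Both rounds then lie in the first window and are settled for it. For a valid pair, $\mathcal A$ therefore has probability at least $0.69$ in the first run and at most $0.31$ in the second. Averaging over all pairs gives

$$\Pr_{\text{first}}[\mathcal A]-\Pr_{\text{second}}[\mathcal A]\ge0.3.\tag{2}$$

*Sensitive neurons.* Fix the wiring. On an input $Z\subseteq I$ and a configuration $s\in\{0,1\}^N$, neuron $v$ has potential

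$$\pm y_v(Z)-\theta_v(s).$$

The sign is that of $I$, the function $y_v$ is a sum of nonnegative weights, and $\theta_v(s)$ is a subset sum of $N+1$ fixed reals. Set

$$\varepsilon=\frac1{100N2^N},\qquad H=\ln(2000Nt_p),$$

$$\mathcal C_v=[\varepsilon,2H]\ \cup\bigcup_{s:\,\theta_v(s)\ne0}\big[\,|\theta_v(s)|/2,\ 2|\theta_v(s)|\,\big].$$

By Lemma 7, $\mathcal C_v$ meets $O(N\log N+\log\log t_p)$ scales. Call $v$ *sensitive* if the closed interval between $y_v(X)$ and $y_v(Y)$ meets $\mathcal C_v$. Lemma 8 and a union bound give, for every wiring,

$$\Pr_{j,X,Y}[\text{some neuron is sensitive}]=O\left(\frac{N^2\log N+N\log\log t_p}{\log R}\right).\tag{3}$$

*If no neuron is sensitive, the runs look alike.* Fix also a pair $X,Y$ for which no neuron is sensitive. Each neuron $v$ is of one of two types.

- Both drives are below $\varepsilon$. The logarithms of the firing and non-firing probabilities are 1-Lipschitz in the potential. So in every configuration, replacing $X$ by $Y$ changes each of these probabilities by a factor within $e^{\pm\varepsilon}$.
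- Both drives exceed $2H$. For each $s$, either both exceed $2|\theta_v(s)|$ or both are below $|\theta_v(s)|/2$. In either case the two potentials have the same sign and have absolute value greater than $H$.

From round $t_p+2$ on, replace every neuron of the second type by the deterministic rule given by this sign. In each run, this changes the probability of $\mathcal A$ by at most $\mathbb E[T]\,Ne^{-H}\le0.01$.

The two resulting transition matrices agree entrywise within $e^{\pm N\varepsilon}$. The configurations up to round $t_p+1$ have the same joint law in both runs. Condition on them and apply Lemma 9 with $S=2^N$. The distance at time $T$ is at most $0.02$. Hence the probabilities of $\mathcal A$ in the two original runs differ by at most $0.04$.

By (2), some neuron must be sensitive with probability at least $0.26$ over the wiring and the inputs. Comparing with (3) proves the theorem. ◀

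The remaining sections give the matching networks.

## 4 Layer 1: Heavy-Tailed Random Projection

The projection in [9] has chi-squared weights. Sums of such weights concentrate, so two heavy patterns of equal weight produce drives with ratio very close to 1. We use the reciprocals of these weights. Their sums do not concentrate, and constant relative precision then suffices at every input weight.

**Layer Description.** Let $L=1/\xi^2$, where $\xi$ is a standard Gaussian. This is the Lévy distribution. It has bounded density, and a sum of $a$ independent copies is distributed as $a^2L$.

For each $r\in[m]$, draw two weight vectors with independent entries distributed as $L/p^2$. Let $y_r(X)$ and $y'_r(X)$ be their sums over $X$. The *code* $h(X)\in\{0,1\}^m$ records the winner of each pair:

$$h_r(X)=\mathbf 1[y_r(X)>y'_r(X)].$$

For a small constant $\eta$, call $r$ *clear* for $X$ if both drives lie in $[\eta^2,R^2/\eta^2]$ and the larger exceeds $1+\eta$ times the smaller. Let $U(X)$ be the set of coordinates that are not clear.

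**Layer Analysis.** The following lemma is proved in Appendix A.

▶ **Lemma 10** (One Coordinate). *There are absolute constants $0<c_1\le1\le C_1$ such that, for patterns $X,Y$ with weights in $[p,Rp]$ and for $0<\eta\le1$,*

$$\Pr[r\in U(X)]\le5\eta,\qquad c_1\mathcal D(X,Y)\le\Pr[h_r(X)\ne h_r(Y)]\le C_1\mathcal D(X,Y).$$

▶ **Corollary 11** (Good Codes). *Let $\alpha\ge320C_1/c_1$, $\eta=c_1\Delta/800$ and $\rho=10\eta m$. For a suitable $m=O(\log(\mu/\delta)/\Delta)$, with probability at least $1-\delta/4$ all patterns $X,Y$ of a given window satisfy:*

- *$|U(X)|\le\rho$;*
- *$\|h(X)-h(Y)\|_1\le\rho$ if they are in the same cluster;*
- *$\|h(X)-h(Y)\|_1\ge10\rho$ if they are in different clusters.*

**Proof.** Each quantity is a sum of independent indicators. By (1) and Lemma 10, the three expectations are at most $\rho/2$, at most $\rho/2$, and at least $20\rho$. Each condition fails with probability $e^{-\Omega(\rho)}$ by a Chernoff bound. There are $O(\mu^2)$ conditions. ◀

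## 5 Layer 2: Winner-Take-All over a Large Range

No sensor can receive $y_r-y'_r$ directly, because the inputs are excitatory. This layer finds the larger drive by other means. Its controller works in *epochs*. In each epoch it compares the $m$ pairs in turn and produces a *reading* in $\{0,1\}^m$. An out-of-range counter is treated as having its final value, so the time bounds below hold from every state.

Call an epoch *complete* if it is executed faithfully from beginning to end within $W^+$.

▶ **Lemma 12** (Reading the Code). *For a sufficiently large constant $C$ and $R\ge C$, there are controllers of the following sizes:*

- *(a) $O(\sqrt{\log R})$, if $t_p\ge C$;*
- *(b) $O(\sqrt{\log R/\log\log R})$, if $t_p\ge C\log\log R$;*
- *(c) $O(1+\log R/\log\log t_p)$, if $t_p\ge C$.*

*For any projection weights and any configuration at the start of $W^+$, each satisfies the following with probability at least $1-3\delta/4$.*

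*(I) After the first $\lfloor t_p/10\rfloor$ rounds of $W^+$, execution is faithful, and every $\lfloor t_p/10\rfloor$ consecutive rounds of $W^+$ contain the end of an epoch.*

*(II) A complete epoch with constant input $X$ produces a reading that agrees with $h(X)$ outside $U(X)$.*

A test of a drive $y$ against a threshold $\theta$ is *$\zeta$-accurate* if the answer yes implies $y\ge(1-\zeta)\theta$ and the answer no implies $y\le(1+\zeta)\theta$. A sensor with potential $\Lambda(y-\theta)$ performs such a test, with failure probability as small as desired when $\Lambda$ is large.

We choose $\Lambda$ so that all tests in $W^+$ have their stated accuracy except with probability $\delta/8$. Together with Lemma 6, this lets us analyze an ideal run with faithful execution and accurate tests, at a cost of $\delta/4$.

### 5.1 Searching a Ladder of Thresholds

A *ladder* is an increasing sequence $\theta(0),\dots,\theta(E)$ with $\theta(0)=\eta^2$, $\theta(E)\ge R^2/\eta^2$, and consecutive ratios at most $1+\eta/8$. We test against its thresholds with accuracy $\eta/8$. An index $e$ is a *position* of $y$ if a test at $e$ answered yes and a test at $e+1$ answered no. We may assume the answers yes at $0$ and no at $E$, since both are accurate for a clear coordinate.

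▶ **Observation 13.** *For a clear coordinate, the larger drive has a strictly larger position.*

**Proof.** Suppose that $y$ and $y'$ have positions $e\le e'$. Then $y/y'\le(1+\eta/8)^2/(1-\eta/8)\le1+\eta$. ◀

Two positions written in binary can be compared by one threshold gate. It remains to find positions with few neurons.

▷ **Claim 14.** A position can be found in two steps by a controller of size $O(\sqrt{\log R})$.

**Proof.** Take $\theta(e)=\eta^2(1+\eta/8)^e$ and $E=G^2$, where $G=O(\sqrt{\log R})$ is a power of two. In the first step, $G$ sensors test the thresholds $\theta(gG)$ for $0\le g<G$. Store the largest $g$ answering yes, or $0$ if there is none.

Use one indicator gate for each possible value of $g$, and $G$ further sensors indexed by $0\le i<G$. The gate for $g$ inhibits sensor $i$ with weight $\Lambda\theta(gG+i)$. In the second step, take the largest $i$ answering yes, or $0$ if there is none. Then $gG+i$ is a position. ◁

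An epoch now takes constantly many steps. This proves Lemma 12(a).

### 5.2 Using Cancellation to Reach More Scales

In Claim 14, each feedback neuron supplies one threshold to each sensor. Cancellation between excitation and inhibition gains a logarithmic factor.

▶ **Lemma 15** (Many Scales from Few Weights). *Let $d$ be a positive multiple of 8, and put $B=2^{d/8}$ and $J=2^{d-1}$. There are reals $\omega_u$, $u\in\{\pm1\}^d$, with the following property. For each $0\le j<J$ there are pairwise disjoint sets $F_{j,1},\dots,F_{j,B^3}\subseteq\{\pm1\}^d$ such that, for every $l$,*

$$\Big|\sum_{u\in F_{j,l}}\omega_u-B^j\Big|\le B^{j-1}.$$

**Proof.** Choose distinct sets $A_0,\dots,A_{J-1}\subseteq[d]$ of size at least $d/2$, listed in nondecreasing order of size. Write $\chi_A(u)=\prod_{i\in A}u_i$ and define

$$\omega_u=\sum_{j=0}^{J-1}2^{|A_j|-d}B^j\chi_{A_j}(u).$$

For each $j$, consider the subcubes obtained by fixing the coordinates in $A_j$ so that $\chi_{A_j}=1$. They are disjoint, and there are $2^{|A_j|-1}\ge B^3$ of them. Take any $B^3$ as the sets $F_{j,l}$.

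Sum $\omega_u$ over one of these subcubes. The term with index $j$ contributes $B^j$. A term with $A_{j'}\not\subseteq A_j$ contributes zero. A term with $A_{j'}\subsetneq A_j$ has $j'<j$ and contributes at most $B^{j'}/2$ in absolute value. The total error is at most $B^j/(2(B-1))\le B^{j-1}$. ◀

**Proof of Lemma 12(b).** Choose $d$ so that $2^d=\Theta(\sqrt{\log R/\log\log R})$. Then $\log B=\Theta(\log\log R)$, and $B\ge16/\eta$ for large $R$. Let $G$ be the least power of two with $B^{JG}\ge R^2/\eta^4$. Then $G=O(2^d)$.

*The ladder.* Put $E=GJB^2$. Write each $e<E$ as $e=(gJ+j)B^2+i$, with $0\le j<J$ and $0\le i<B^2$. Define

$$M_i=B^2+i(B-1),\qquad \theta(e)=\eta^2B^{gJ+j-2}M_i,\qquad\theta(E)=\eta^2B^{GJ}.$$

Since $M_{B^2}=BM_0$, all consecutive ratios lie in $(1,1+1/B]$. So this is a ladder. The numbers $g,j,i$ are blocks of the binary expansion of $e$.

*The feedback circuit.* The controller stores $e$ in binary, and $J$ gates compute the indicators $\mathbf 1[j=j']$. Let $\mathrm{rank}_j(u)=l$ if $u\in F_{j,l}$, and let it be $B^3+1$ if there is no such $l$. For each $u$, introduce the gate

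$$z_u=\mathbf 1\Big[M_i\ge\sum_{j'}\mathrm{rank}_{j'}(u)\,\mathbf 1[j=j']\Big].$$

This is a single threshold gate, because $M_i$ is affine in the bits of $i$. The gates that fire are exactly those in $F_{j,1}\cup\dots\cup F_{j,M_i}$. Hence $\sum_u\omega_uz_u$ equals $M_iB^j$ up to relative error $1/B$.

*The sensors.* For each of the $2m$ drives $y$ and each $0\le g<G$, use a sensor with potential

$$\Lambda\Big(y-\eta^2B^{gJ-2}\sum_u\omega_uz_u\Big).$$

The sensor selected by the block $g$ of $e$ has threshold $\theta(e)$ up to relative error $1/B\le\eta/16$. For large $\Lambda$ it is therefore an $\eta/8$-accurate test at $e$. Selecting its answer takes a depth-two circuit with $O(mG)$ gates.

*The search.* Determine the bits of $e$ from the most significant to the least. Tentatively set the next bit, with all lower bits zero, and keep it if the test answers yes. The result $e$ is zero or was tested with answer yes. Likewise $e+1$ equals $E$ or was tested with answer no. Thus $e$ is a position, even if the answers are not monotone.

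The search needs $(\log E)^{O(1)}=o(2^d)$ further registers and gates, in constant depth. The total size is $O(2^d+mG)$. An epoch takes $O(m\log E)=O(\log\log R)$ steps, which gives (I). Observation 13 gives (II). ◀

### 5.3 Racing in the Tail of the Sigmoid

When much more time is available, two neurons can compare their potentials without a fine ladder. A neuron with potential $u\ge0$ is silent with probability between $e^{-u}/2$ and $e^{-u}$. The first of the two to miss a spike is likely to have the smaller potential.

**Proof of Lemma 12(c).** Put

$$G=\left\lceil\frac{2\log(16R^2/\eta^4)}{\log\log t_p}\right\rceil,\qquad Q=(16R^2/\eta^4)^{1/G}\le\sqrt{\log t_p},\qquad\tau_g=\frac{\eta^2Q^g}4.$$

We choose large constants $C_2$ and $K$ below.

*The controller.* For each $r$, use $1/2$-accurate tests of $y_r$ against $\tau_0,\dots,\tau_G$. For each $r$ and $0\le g<G$, use two *racing* sensors with potentials $2Ky_r/\tau_g$ and $2Ky'_r/\tau_g$. One further sensor has no incoming synapses and fires with probability $C_2/t_p$.

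An epoch has $m+1$ *stages*. In the first, the controller waits until it reads a spike from this last sensor. The wait limits the number of races in a window. The other stages are the races for $r=1,\dots,m$. Each step of race $r$ does the following.

1. Find the least $g$ whose test answers yes while the test at $g+1$ answers no. If there is none, end the race with answer $0$.
2. If both racing sensors for $g$ fire, continue the race. Otherwise end it, declaring the drive of a silent sensor to be the smaller one. Break ties arbitrarily.

This takes $O(mG)$ gates and sensors. The depth, and hence $t_s$, is independent of $G$, $K$ and $C_2$.

*One step of a race.* All sensor values in a step respond to the same input. If a block $g$ is selected, then $\tau_g/2\le y_r\le2Q\tau_g$, so the first racing potential lies in $[K,4KQ]$. Whatever the input, the race therefore ends in this step with probability at least $e^{-4KQ}/2$. This is at least $C_2/t_p$ once $t_p$ exceeds a constant depending on $K$ and $C_2$.

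Suppose that $r$ is clear for the current input. Then the test at $0$ answers yes and the test at $G$ answers no, so a block is selected. Its racing potentials $u_{\max}>u_{\min}$ satisfy

$$u_{\max}-u_{\min}\ge\frac{\eta}{1+\eta}\,u_{\max}\ge K\eta/2.$$

A wrong answer requires the sensor with the larger potential to be silent. Consequently, given the past,

$$\Pr[\text{the race ends wrongly in this step}]\le2e^{-K\eta/2}\,\Pr[\text{the race ends in this step}].\tag{4}$$

*The whole window.* In expectation, at most $(\mu+1)C_2$ waits end in $W^+$. The expected number of stages meeting $W^+$ is thus at most

$$V=(m+1)\big((\mu+1)C_2+2\big).$$

Given the past, a stage lasts more than $\lfloor t_p/(10t_s(m+1))\rfloor$ steps with probability at most $\exp(-C_2/(20t_s(m+1)))$, for large $t_p$. Choose $C_2$ so that $V$ times this probability is at most $\delta/4$. Then (I) fails with probability at most $\delta/4$.

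By (4), the expected number of wrong answers on clear coordinates is at most $2Ve^{-K\eta/2}$. Choose $K$ to make this at most $\delta/4$. This gives (II). Including the cost of passing to the ideal run, the failure probability is at most $3\delta/4$. ◀

## 6 Layer 3: Sequential Mapping

The last layer assigns readings to outputs. Two difficulties arise. An epoch may straddle a change of input, and the memory at the start of a window may contain errors from the distant past. We handle the first by comparing consecutive readings and the second by least-recently-used replacement. Outputs are thus released on demand, whereas [9] releases them by timers.

**Layer Description.** The controller stores the previous reading, $k$ *slots* of $m$ bits each, and the order in which the slots were last used. An invalid encoding of the order is read as a fixed order. The output neurons are $k$ further registers.

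At the end of an epoch, the reading is *accepted* if it is within Hamming distance $\rho$ of the previous epoch's reading. For an accepted reading, choose the most recently used slot within distance $5\rho$ of it. If there is none, choose the least recently used slot. Write the reading into the chosen slot, mark that slot as most recently used, and set the outputs to its indicator vector.

This adds a constant number of registers and gates.

**Correctness.**

▶ **Lemma 16.** *Suppose that the conclusions of Corollary 11 and properties (I) and (II) of Lemma 12 hold for a window. Then the requirements of Definition 2 hold for that window.*

**Proof.** Consider the readings accepted from the second complete epoch of $W^+$ onwards. By (I), two consecutive epochs contain at most one change of input, so one of them has a constant input $X$. By (II) and the acceptance rule, the accepted reading is within $2\rho$ of $h(X)$. Label it with the cluster of $X$.

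Codes from different clusters are at least $10\rho$ apart, so the label is unique. Readings with the same label are within $5\rho$ of each other. Readings with different labels are at least $6\rho$ apart.

Call a slot *fresh* once one of these readings has been written into it. Fresh slots are more recently used than all other slots. We claim inductively that fresh slots have distinct labels and that their labels never change.

If a new reading has the label of a fresh slot, that slot is the only fresh one within $5\rho$, so it is chosen. Otherwise no fresh slot is within $5\rho$. In that case at most $k-1$ slots are fresh, since there are at most $k$ clusters. Both branches of the rule then choose a slot that is not fresh. This proves the claim.

Finally, let $t$ be a settled round with input $X$. By (I), the last two epochs that ended by round $t$ are complete and have input $X$. Their readings differ only in $U(X)$, so the later one was accepted. The only output firing in round $t$ is therefore that of the slot labeled by the cluster of $X$. ◀

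**Proof of Theorems 3 and 5(1).** Corollary 11 and Lemma 12 fail with total probability at most $\delta$. By Lemma 16, each controller of Lemma 12 thus gives a clustering network of the stated size. All its input weights are nonnegative.

Case (a) proves Theorem 5(1). The smaller of (b) and (c) gives the upper bound in Theorem 3. For the lower bound, Theorem 4 implies that $N^2\log N\ge\frac c2\log R$ or $N\log\log t_p\ge\frac c2\log R$. Together with $N\ge2$, this gives the stated minimum. ◀

Theorem 5(2) is proved in Appendix B.

## A Additional Proofs: Simulation and Projection

### A.1 Proof of Lemma 6

**Gates.** Write each threshold gate with a nonzero margin and scale its weights so that, with probability at least $1-\delta/16$, no gate errs before the horizon. Give each gate an excitatory and an inhibitory copy with the same incoming synapses. This enforces Dale's law. Each sensor is excitatory and feeds only a gate that copies it.

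To replace negative biases, use a neuron with bias zero and a strong excitatory self-loop. When silent, it starts firing with probability $1/2$ per round. Except with probability $\delta/16$, it starts within $O(\log(1/\delta))$ rounds and continues until the horizon.

**The Clock.** Take an even $t_s$ and gates $b_0,\dots,b_{t_s-1}$. For $i\ge1$, gate $b_i$ copies $b_{i-1}$. Gate $b_0$ fires if none of $b_0,\dots,b_{t_s-2}$ fired in the preceding round. After $t_s$ rounds, the chain records the recent history of $b_0$. From then on, $b_0$ fires exactly when it has been silent for $t_s-1$ rounds. So from any configuration, within $O(t_s)$ rounds a single spike circulates with period $t_s$.

**Registers.** A register $x$ is a gate with the update rule $x\leftarrow\mathbf 1[x+\mathrm{set}-\mathrm{reset}\ge1]$. To load a value $a$ at phase $i$, take $\mathrm{set}=b_i\wedge a$ and $\mathrm{reset}=b_i\wedge\neg a$.

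Load all state registers at phase $0$. Load the copied sensor values into separate registers at phase $t_s/2$. Choose $t_s/2$ to exceed the circuit depths by a sufficiently large absolute constant. Then the feedback circuit settles before the sensors are sampled, and the update circuit settles before the state is loaded. After one full period of the clock, each period performs one step of the controller. ◀

### A.2 Proof of Lemma 10

**Clear Coordinates.** The two drives are distributed as $(|X|/p)^2L$ and $(|X|/p)^2L'$, with $L,L'$ independent and $1\le|X|/p\le R$. We have $\Pr[L>\eta^{-2}]\le\eta$ and $\Pr[L<\eta^2]\le\eta^2$.

The ratio $L/L'$ is the square of a standard Cauchy variable. The natural logarithm of the absolute value of such a variable has density at most $1/\pi$. Hence $\Pr[|\ln(L/L')|\le\eta]\le\eta/\pi$. In total,

$$\Pr[r\in U(X)]\le2(\eta+\eta^2)+\eta/\pi\le5\eta.$$

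**Disagreement.** Let $S_0,S_1,S_2$ be independent copies of $S=L-L'$. The variable $S$ is symmetric and has bounded density, so $\mathbb E|S|^{-1/2}<\infty$. For $z>0$,

$$\Pr[L>z+1]\Pr[L'\le1]\le\Pr[|S|>z]\le2\Pr[L>z].$$

Thus $\Pr[|S|>z]=\Theta(\min\{1,z^{-1/2}\})$. It follows that, for $x>0$,

$$\Pr[x^2|S_1|>|S_0|]=\Theta(\min\{1,x\}).\tag{5}$$

For the upper bound in (5), condition on $S_0$ and use $\mathbb E|S_0|^{-1/2}<\infty$. For the lower bound, restrict to $|S_0|\le1$.

Let $a=|X\setminus Y|$, $b=|Y\setminus X|$ and $c=|X\cap Y|$. We may assume $a\ge b$ and $a>0$. Then $\mathcal D(X,Y)=\Theta(\min\{1,a/c\})$, reading $a/0$ as $\infty$. The values of $y_r-y'_r$ on $X$ and $Y$ are jointly distributed as

$$c^2S_0+a^2S_1\qquad\text{and}\qquad c^2S_0+b^2S_2.$$

Up to null events, their signs can differ only if $a^2|S_1|>c^2|S_0|$ or $b^2|S_2|>c^2|S_0|$. By (5), this has probability $O(\mathcal D(X,Y))$.

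Conversely, condition on $S_0$, $S_2$ and $|S_1|$, and suppose that $a^2|S_1|>c^2|S_0|$. The first sign is then a fair coin and the second is fixed. By (5), the signs differ with probability $\Omega(\mathcal D(X,Y))$. ◀

## B Input Neurons with Random Signs

**Proof of Theorem 5(2).** Let $\sigma_i\in\{\pm1\}$ be the sign of input $i$. Choose an integer $s_0=O(\log(\mu/\delta))$ so that, with probability at least $1-\delta/8$, every pattern of the window with weight at least $s_0$ has at least a quarter of its elements of each sign. Fix such signs.

**The Code.** The code consists of independent blocks. Each block contains the following independent bits.

- *A sign bit.* Draw a uniform permutation $\pi$ of $[n]$, and record the sign of the element of $X$ with the largest $\pi$-value. One sensor with weights $\Lambda\sigma_i2^{\pi(i)}$ computes this bit.
- *Intersection bits.* For each $q=2^{-1},\dots,2^{-\lceil\log(4s_0)\rceil}$, draw a set of density $q$ and record whether it meets $X$. This takes two sensors, one for each input sign.

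All input synapses respect the signs $\sigma_i$.

**Close Patterns.** Write $\mathcal D=\mathcal D(X,Y)$ and suppose $\mathcal D\le1/2$. The sign bits differ only if the top element of $X\cup Y$ lies in $X\triangle Y$, which has probability $\mathcal D$. The intersection bits at density $q$ differ with probability at most $q|X\triangle Y|e^{-q|X\cap Y|}$. Summing over dyadic $q$ gives $O(|X\triangle Y|/|X\cap Y|)$. So the expected distance in one block is $O(\mathcal D)$.

**Far Patterns.** Assume $|X|\le|Y|$, with no restriction on $\mathcal D$. Suppose first that $|X|\ge s_0$. Given that the top element of $X\cup Y$ is a particular element of $X\triangle Y$, the top element of the other pattern is uniform in that pattern. It has the opposite sign with probability at least $1/4$. So the sign bits differ with probability at least $\mathcal D/4$.

If $|X|<s_0$, use the density $q\in(1/(4|X|),1/(2|X|)]$. The random set misses $X$ with probability at least $1/2$. Independently, it meets $Y\setminus X$ with probability $\Omega(\min\{1,|Y\setminus X|/|X|\})=\Omega(\mathcal D)$. In both cases the expected distance in one block is $\Omega(\mathcal D)$.

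**Conclusion.** The constants in these estimates are absolute. After enlarging $\alpha_0$ if necessary, the proof of Corollary 11 gives its conclusions for $O(\log(\mu/\delta)/\Delta)$ blocks, with $U(X)=\emptyset$ and failure probability at most $\delta/8$.

The code has constant length. For large $\Lambda$, a controller reads it exactly in every step of $W^+$, except with probability $\delta/8$. By Lemma 6, properties (I) and (II) then hold with epochs of one step, except with further probability $\delta/8$. Lemma 16 completes the proof. ◀
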